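# Deterministic Sparse Fourier Transform with Arbitrary Noise in One Pass and Nearly Optimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized sparse Fourier transforms recover a sum of $k$ tones under arbitrary noise, with error proportional to the $\ell_2$ norm of the noise. No deterministic algorithm can do so from a sublinear number of samples or linear measurements. We show that a deterministic algorithm can do so in sublinear *memory*. Our algorithm reads $N$ samples once, in time order, and reconstructs the signal with error $1+\epsilon$ times the noise level, up to a relative precision $\delta$. It also approximates the Fourier transform at every real frequency with the $\ell_\infty/\ell_2$ guarantee. It needs no frequency grid, no frequency gap, and no information about the noise. With $\lambda=\log(k\log N/(\epsilon\delta))$, it uses $k\epsilon^{-2}\log N\cdot\mathrm{poly}(\lambda)$ **bits** and $\mathrm{poly}(\lambda)$ amortized time per sample. Up to the factor $\mathrm{poly}(\lambda)$, this is the number of bits needed to write down the answer.

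## 1. Introduction

Many signals consist of a few tones and some noise. The fast Fourier transform finds the tones, but it holds the whole signal in memory. Sparse Fourier transforms aim for a cost that scales with the number $k$ of tones instead.

With randomness, this is possible under arbitrary noise, both for discrete signals (Hassanieh et al., 2012; Indyk & Kapralov, 2014) and for continuous ones (Price & Song, 2015; Chen et al., 2016; Cai et al., 2026). Deterministic algorithms tolerate much less. Those of Iwen (2010), Cheraghchi & Indyk (2016) and Li & Nakos (2020) measure noise by the $\ell_1$ norm of its spectrum, which can exceed the $\ell_2$ norm by a factor $\sqrt N$.

Li, Song & Xie (2025) asked whether the $\ell_2$ guarantee for continuous signals can be obtained without randomness. They observed that noise may concentrate on any fixed sample set, and therefore assumed that its peak is controlled by its average energy. Under this $(C,\xi)$-noise assumption they gave an $\widetilde O(k^2)$-time algorithm for frequencies on a grid.

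We study their question with no assumption on the noise. The answer depends on the resource. Randomness is necessary to save samples, but we prove that it is essentially unnecessary to save memory.

### 1.1. Problem Formulation

Write $e(\theta)=e^{2\pi\mathbf i\theta}$.

**Definition 1.1** ($k$-tone signal). A function of real or integer time is a *$k$-tone signal* if it has the form $x^*(t)=\sum_{j=1}^k v_je(f_jt)$, with $v_j\in\mathbb C$ and $f_j\in\mathbb R$.

**Definition 1.2** (Noisy observation). We observe $x(t)=x^*(t)+g(t)$ for $t=0,\dots,N-1$, where $g$ is arbitrary. Samples are fixed-point numbers with $O(\log(N/\delta))$ bits, and their rounding error counts as noise. A continuous signal on $[0,T]$ is observed through its averages over $N$ equal subintervals.

Averaging turns a continuous $k$-tone signal into a discrete one, and does not increase the mean square of the noise.

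**Definition 1.3** (One-pass algorithm). The algorithm knows $N$ and receives each sample once, in time order. Its memory includes all working space and the final output. Time is counted in operations on words of $\Theta(\log(N/\delta))$ bits.

### 1.2. Our Result

Let $\|\cdot\|$ be the $\ell_2$ norm over the $N$ samples, and let $\widehat x(\theta)=\sum_{t=0}^{N-1}x(t)e(-\theta t)$.

**Theorem 1.4** (Main result, informal version of Theorem 3.8). *Let $\lambda=\log(k\log N/(\epsilon\delta))$. A deterministic one-pass algorithm with $k\epsilon^{-2}\log N\cdot\mathrm{poly}(\lambda)$ bits of memory and running time $N\cdot\mathrm{poly}(\lambda)$ returns a signal $y$ such that*

$$\|y-x^*\|\le(1+\epsilon)\|g\|+\delta\|x^*\|, \tag{1}$$

$$\sup_{\theta\in\mathbb R}\frac{|\widehat y(\theta)-\widehat x(\theta)|}{\sqrt N}\le\frac{\epsilon}{\sqrt k}\|g\|+\delta\|x^*\|. \tag{2}$$

Taking $x^*$ to be the $k$ largest terms of the discrete Fourier transform (DFT) of $x$ makes (2) the $\ell_\infty/\ell_2$ guarantee, for every vector of every length. For fixed $k,\epsilon,\delta$, the memory is $\mathrm{poly}(\log\log N)$ words. We know of no earlier deterministic algorithm that attains either guarantee in one pass with $o(N)$ memory.

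For continuous signals, put $\|g\|_T^2=\frac1T\int_0^T|g|^2$.

**Corollary 1.5** (Continuous time). *Let $x^*$ have $k$ frequencies in $[-F,F]$, and let $g\in L^2[0,T]$ be arbitrary. The following hold within the bounds of Theorem 1.4.*

1. *With $N=(FT+1)\,\mathrm{poly}(k/(\epsilon\delta))$, we obtain $y$ with $\|y-x^*\|_T\le(1+\epsilon)\|g\|_T+\delta\|x^*\|_T$.*
2. *Suppose the frequencies lie in $\eta\mathbb Z$, where $1/T\le\eta\le F$. With $N=O(FT)$, we obtain a $k$-sparse estimate $z$ of the coefficient vector $v$ with $\|z-v\|_2=O(\|g\|_T+\delta\|v\|_2)$.*

Part 2 is the setting of Li, Song & Xie with the noise assumption removed. Unlike their algorithm, ours reads every sample. The first part of the next statement, essentially due to Cohen, Dahmen & DeVore (2009), shows that linear time is unavoidable. The second shows that our memory is nearly optimal.

**Proposition 1.6** (Lower bounds).

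1. *Suppose a deterministic algorithm sees $x$ through $m$ adaptively chosen linear functionals, and guarantees $\|y-x^*\|\le A\|g\|+\frac12\|x^*\|$ for $k=1$. Then $m\ge N/(4A^2)$.*
2. *If $25\le k/\epsilon^2\le N$, guarantee (2) requires $\Omega(k\epsilon^{-2}\log(2N\epsilon^2/k))$ bits.*

## 2. Preliminaries

Section 2.1 fixes notation. Section 2.2 defines a tree of frequency bands. Sections 2.3 and 2.4 attach a filter and a stream of samples to each band.

### 2.1. Notations

Logarithms are in base two, and $C,c$ denote positive absolute constants. Frequencies lie in $\mathbb T=\mathbb R/\mathbb Z$, where $|\theta|$ is the distance to $0$. Finite sequences are extended by zero. For $\Omega\subseteq\mathbb T$, the projection $P_\Omega$ on $\ell_2(\mathbb Z)$ multiplies $\widehat u$ by $1_\Omega$. For a sequence $u$ of length $N$, define

$$\mathrm{tail}_K(u)=\min_\Omega\|u-P_\Omega u\|,$$

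where $\Omega$ ranges over unions of $K$ closed arcs of length $1/N$.

### 2.2. Frequency Bands

**Definition 2.1** (Parameters). Given $N,K$ and $\delta\le1/2$, let $\lambda=\log(K\log N/\delta)$. For a multiple $\ell$ of $8$, put $\rho=16\cdot4^{-\ell/8}$, and let $b$ be the least power of two with $\sqrt b\ge144\ell$. Choose $\ell=\Theta(\lambda)$ so large that

$$\rho\le\frac{\delta}{1000\,b^2K\log^2N}. \tag{3}$$

Put $J=\lfloor\log_bN\rfloor$ and $n=110\,bKJ$. We assume $N\ge\max(K,b^2)$, since shorter inputs can be stored in full.

**Definition 2.2** (Bands). A *band of level $j$*, for $0\le j\le J$, is an arc $I=[ab^{-j},(a+1)b^{-j})$ with $a$ an integer. Bands form a $b$-ary tree under inclusion. We write $c_I$ for the center of $I$, and $I^+$ for the union of $I$ and its two neighbors. The *sampling step* of level $j$ is $D_j=b^j/4$, except that $D_0=1$.

### 2.3. Filter Functions

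We use a standard flat filter, constructed in Appendix A.

**Lemma 2.3** (Flat filter). *Each band $I$ of level $j\ge1$ has a filter $h_I$, supported on $D_{j-1}\mathbb Z\cap[0,\ell b^j]$, with $\widehat h_I(\theta)=e(-\theta\ell b^j/2)\,G_I(\theta)$. Here $0\le G_I\le1$ everywhere, $G_I\ge1-\rho$ on $I$, and $G_I\le\rho$ outside $I^++\mathbb Z/D_{j-1}$. The filter coefficients are determined by $O(\log b)$ bits of information about $I$.*

### 2.4. Measurement

For a sequence $a$ on $D_j\mathbb Z$, let $\Phi_j[a](\theta)=\sqrt{D_j}\sum_ta(t)e(-\theta t)$. This function has period $1/D_j$, and its $L^2$ norm over a period is $\|a\|$. A band $I$ of level $j$ computes its samples from those of its parent by

$$(S_Ia)(t)=\sqrt{D_j/D_{j-1}}\,\sum_sh_I(s)\,a(t-s),\qquad t\in D_j\mathbb Z.$$

Along the path $I_1\supset\dots\supset I_j=I$, write $S_{i\to j}=S_{I_j}\cdots S_{I_{i+1}}$ and $A_I=S_{0\to j}$. Thus $A_Iu$ is what the band would see if it had been running from the start.

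**Lemma 2.4** (Band samples).

1. *We have $\|S_I\|\le1+b\rho$, so $\|S_{i\to j}\|\le2$.*
2. *The $(t,s)$ entry of $S_{i\to j}$ has modulus at most $2\sqrt{D_i/D_j}$. It vanishes unless $0\le t-s\le2\ell b^j$.*
3. *For $\theta\in I$, we have $\big|\Phi_j[S_Ia](\theta)-e(-\theta\ell b^j/2)\,\Phi_{j-1}[a](\theta)\big|\le b\rho\,\|\Phi_{j-1}[a]\|_\infty$.*
4. *There is an operator $A_I^0=A_I^0P_{I^+}$ with $\|A_I^0\|\le1$ and $\|A_I-A_I^0\|\le\delta/(4n)$.*

## 3. Technical Overview

Section 3.1 reviews the earlier ideas that we use. Section 3.2 presents the algorithm and derives the main theorem from lemmas proved in the appendix.

### 3.1. Summary of previous works

Li & Nakos (2020) and Li, Song & Xie (2025) fix their hash functions before seeing the signal. Their algorithms are linear sketches, so Proposition 1.6 applies to them. The $\Omega(k^2)$ space bound of Ganguly (2008) concerns streams with arbitrary additive updates, and does not cover samples arriving in time order.

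Deterministic merge-and-reduce sampling (Bagchi et al., 2007) is nonlinear. Applied directly, however, it gives errors relative to the whole signal rather than the noise, and it costs further powers of $\log N$.

We start from the search of Kushilevitz & Mansour (1993), which refines a set of frequencies when that set carries much energy. They estimate the energy by random sampling. We let it accumulate over time, as counts do in the q-digest of Shrivastava et al. (2004). Gupta, Singhal & Wu (2024) showed that such a tree can be stored in few bits by avoiding long counters at most nodes. For the same purpose we use the counters of Misra & Gries (1982), with a tail analysis in the manner of Berinde et al. (2009).

Three difficulties do not arise when counting items:

- Filters overlap, so the same noise can be counted at every level of the tree.
- Switching on a filter creates a transient, which can switch on further filters.
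- Off-grid tones can interfere with one another and concentrate near the ends of the window.

### 3.2. Our techniques

#### 3.2.1. GROWING A FILTER BANK

The following picture, with ideal filters, is only motivation. Each leaf of a tree of bands discards its samples until their energy reaches $\tau^2/J$, and then splits. A fixed frequency passes through at most $J$ leaves during disjoint periods. It therefore loses energy at most $\tau^2$, and its Fourier coefficient changes by at most $\tau\sqrt N$. The tones cause at most $kJ$ splits, however strong they are. Every other split consumes noise energy $\tau^2/J$. For $\tau=\|g\|/\sqrt k$, the tree has $O(kJ)$ splits.

We now define the actual algorithm.

**Definition 3.1** (States of a band). An *open* band forwards its samples to its children. Initially only the root is open. A band is *live* once its parent is open, and $t_I$ denotes the time when this happens. A *leaf* is a live band of level less than $J$ that is not open. A sample of a level-$j$ band at time $t$ is *settled* if $t>t_I+2\ell b^j$. Samples that are not forwarded are read as zero by the children.

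**Algorithm 1** BANDTREE$(u,K,\delta,\tau)$

```
 1: α ← 36·√ℓ·τ;  Δ ← 0;  every counter C_I is 0
 2: for t = 0, ..., N + 2ℓb^J do
 3:   the root forwards u(t)
 4:   for j = 1, ..., J with D_j | t, and each live band I of level j do
 5:     a ← value at time t of S_I applied to the parent's forwarded samples
 6:     if j = J then store a
 7:     else if I is open then forward a
 8:     else if (a is unsettled and |a| > α)
             or (a is settled and C_I + |a|² > τ²/J) then
 9:       MARK(I), and forward a
10:     else
11:       drop a; if a is settled then C_I ← C_I + |a|²
12:       if more than 13K counters are positive then
13:         μ ← the least positive counter
14:         subtract μ from every positive counter;  Δ ← Δ + μ
15:     if Δ > τ² or more than 8KJ bands are marked then abort

MARK(I), for I of level j:
   open I, and every band I' of each level i < j with |c_I' − c_I| ≤ 3b^(−i)
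   set the counters of these bands to 0
```

Let $a_I$ be the sequence computed by $I$, with zeros before it is live. If the algorithm does not abort, it returns the function

$$V(\theta)=e\Big(\theta\sum_{j=1}^J\ell b^j/2\Big)\,\Phi_J[a_I](\theta),$$

where $I$ is the level-$J$ band containing $\theta$.

#### 3.2.2. OVERLAPS AND TRANSIENTS

MARK also opens nearby bands at coarser levels. This keeps the tree graded, as in adaptive mesh refinement (Binev, Dahmen & DeVore, 2004). Consequently, leaves whose levels differ by two or more see either disjoint frequencies or disjoint times. A Bessel inequality follows, of the kind used for time-frequency tiles by Lacey & Thiele (2000). Noise is then charged $O(b)$ times, independently of the depth.

Unsettled samples have their own threshold $\alpha$. Because the arity $b$ is large, dropped transients decay geometrically down the tree. All dropped samples together move a later sample by at most $\alpha/2$, so transients alone cannot cause a mark.

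**Lemma 3.2** (Resources). *If $\|u\|\le\tau/\delta$, then BANDTREE uses $K\log N\cdot\mathrm{poly}(\lambda)$ bits and $N\cdot\mathrm{poly}(\lambda)$ time.*

**Lemma 3.3** (Accuracy). *If $\|u\|\le\tau/\delta$ and BANDTREE does not abort, then $\|\widehat u-V\|_\infty\le8\tau\sqrt{\ell N}$.*

**Lemma 3.4** (No abort). *If $\|u\|\le\tau/\delta$ and $\mathrm{tail}_K(u)^2\le K\tau^2/(50b)$, then BANDTREE does not abort.*

Accuracy does not depend on the noise level. We can therefore try several values of $\tau$ at once and keep the smallest that survives.

**Theorem 3.5** (Spectrum sketch). *A deterministic one-pass algorithm with the resources of Lemma 3.2 returns a number $\bar\tau$ and a function $V$ such that*

$$\frac{\|\widehat u-V\|_\infty}{\sqrt N}\le\bar\tau\le\frac{\mathrm{tail}_K(u)}{\sqrt K}+\delta\|u\|.$$

*The values $V(m/N)$ can be enumerated within the same bounds.*

#### 3.2.3. ARBITRARY FREQUENCIES

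A tone that is cut off abruptly has a slowly decaying spectrum, so we use smooth windows. Let $\zeta(t)=e^{-1/t}1_{t>0}$, and define

$$\beta(t)=\frac\pi2\cdot\frac{\zeta(t-1)}{\zeta(t-1)+\zeta(2-t)},\qquad W_0(t)=\sin\beta(4t)\,\sin\beta(4-4t).$$

For $i\ge1$, define $W_i(t)=\sin\beta(2^{i+2}t)\cos\beta(2^{i+1}t)$ and $W_{-i}(t)=W_i(1-t)$. For $i\ge0$, the function $W_i$ vanishes outside $(2^{-i-2},2^{-i})$.

Put $w_i(t)=W_i((t+\frac12)/N)$, and omit windows that vanish at every integer. Then $w_i$ is supported in an interval of $L_i=\lceil2^{-|i|}N\rceil$ integers, and $\sum_iL_i\le6N$. Moreover $\sum_{|i|\le R}w_i^2\le1$, with equality at all but $2^{1-R}N$ of the sample times.

These functions belong to the Gevrey class of order two. Compactly supported members of that class have Fourier transforms of size $O(e^{-c\sqrt{|f|}})$ (Rodino, 1993). Up to dilation and reflection there are only two window shapes, so Poisson summation gives

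$$|\widehat w_i(\theta)|\le CL_i\exp\big(-c\sqrt{L_i|\theta|}\big). \tag{4}$$

**Lemma 3.6** (Windowed tones are sparse). *Let $\kappa\in(0,1/2)$. There is $s=\Theta(k\log^2(1/\kappa))$ with the following property. For every $k$-tone signal $x^*$ and every $i$, some union $\Omega$ of $s$ arcs of length $1/L_i$ contains at most $s$ points $m/L_i$ and satisfies*

$$\int_{\mathbb T\setminus\Omega}|\widehat{w_ix^*}|^2\,d\mu\le\kappa^2\|x^*\|^2.$$

*This holds both for Lebesgue measure $\mu$ and for the uniform probability measure on the points $m/L_i$.*

**Lemma 3.7** (Pointwise bound). *Every $k$-tone signal satisfies $|x^*(t)|\le Ck^3\|x^*\|/\sqrt N$ for $0\le t<N$.*

These two lemmas adapt known ideas. The first uses a reproducing filter built from a Christoffel function, following Ostrovskii (2024). Cai et al. (2026) give a different sparse representation of $k$-tone signals. The second is a discrete form of bounds of Chen et al. (2016) and Erdélyi (2017).

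#### 3.2.4. THE MAIN ALGORITHM

**Algorithm 2** MAIN$(x,k,\epsilon,\delta)$

1. Set $\kappa=c(\epsilon\delta/k)^4$, $R=\lceil2\log(1/\kappa)\rceil$ and $K=\lceil Cs/\epsilon^2\rceil$, with $s$ from Lemma 3.6.
2. For $|i|\le R$, let $u_i$ be $x$ times $w_i$, with the values of $w_i$ rounded to precision $\kappa$. Apply Theorem 3.5 to $u_i$ with parameters $L_i,K,\kappa$, obtaining $\bar\tau_i$ and $V_i$.
3. Consider the numbers $V_i(m/L_i)/\sqrt{L_i}$. Let $\omega_i$ be the larger of $\bar\tau_i$ and their $(K+1)$-st largest modulus, taken as zero if there is none. Reduce each modulus by $\omega_i$, stopping at zero. Call the resulting $K$-sparse vector $z_i$.
4. Return $y=\sum_iw_iy_i$, where $y_i(t)=L_i^{-1/2}\sum_mz_{i,m}\,e(mt/L_i)$ on the interval of $w_i$.

**Theorem 3.8** (Main result, formal version of Theorem 1.4). *Let $N\ge4$, let $\epsilon,\delta\in(0,1/2]$, and put $\lambda=\log(k\log N/(\epsilon\delta))$. Algorithm 2 is deterministic and makes one pass. It uses $k\epsilon^{-2}\log N\cdot\mathrm{poly}(\lambda)$ bits and $N\cdot\mathrm{poly}(\lambda)$ time. Its output satisfies (1) and (2) for every decomposition $x=x^*+g$ with $x^*$ a $k$-tone signal. Any value $\widehat y(\theta)$ can be computed in $\mathrm{poly}(\lambda)$ time, accurately enough to preserve (2).*

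*Proof.* **Proof of Correctness.** Call a quantity *negligible* if it is $O(k^3\kappa\log^2(1/\kappa))\,(\|x^*\|+\|g\|)$. By the choice of $\kappa$, such a quantity is at most an arbitrarily small constant times $\epsilon\delta(\|x^*\|+\|g\|)/\sqrt k$.

Fix $i$. Let $U$ be the unitary DFT of $u_i$. Let $Y$ be the unitary DFT of $w_ix^*$, set to zero outside the at most $s$ grid points in $\Omega$. Put $\gamma_i=\|w_ig\|+\kappa\|x^*\|+\kappa\|x\|$. Lemma 3.6 gives

$$\mathrm{tail}_K(u_i)\le\gamma_i,\qquad\|U-Y\|\le\gamma_i.$$

Since $K\ge2s$, the $(K+1)$-st largest modulus in $U$ is at most $\gamma_i\sqrt{2/K}$. Hence $\omega_i\le\bar\tau_i+\gamma_i\sqrt{2/K}$, and

$$\|z_i-U\|_\infty\le\omega_i+\bar\tau_i\le E_i:=4\gamma_i/\sqrt K+2\kappa\|x\|.$$

Also $|z_{i,m}|\le|U_m|$, because $\omega_i\ge\bar\tau_i$. So $|z_{i,m}-Y_m|$ is at most $|U_m-Y_m|$ outside $\Omega$, and at most $|U_m-Y_m|+E_i$ inside $\Omega$. It follows that

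$$\|y_i-w_ix^*\|\le\gamma_i+\sqrt s\,E_i+\kappa\|x^*\|.$$

Let $\chi=1-\sum_iw_i^2$, which is supported on at most $2\kappa^2N$ sample times. Then

$$\|y-x^*\|\le\Big(\sum_i\|y_i-w_ix^*\|^2\Big)^{1/2}+\|\chi x^*\|\le\big(1+4\sqrt{s/K}\big)\|g\|+\text{negligible}.$$

The first step is Cauchy–Schwarz with $\sum_iw_i^2\le1$. The second uses $\sum_i\|w_ig\|^2\le\|g\|^2$ and Lemma 3.7. This proves (1).

For (2), write

$$x-y=\sum_iw_i(u_i-y_i)+\sum_iw_i(w_ix-u_i)+\chi x.$$

The second sum has negligible norm, and $\chi$ has small support. By Cauchy–Schwarz, the transforms of the last two terms are therefore at most $\sqrt N$ times a negligible quantity. By (4), the transform of $w_i(u_i-y_i)$ has modulus at most

$$L_i^{-1/2}\,E_i\sum_m|\widehat w_i(\theta-m/L_i)|\le CE_i\sqrt{L_i}.$$

Finally, $\sum_iE_i\sqrt{L_i}\le\sqrt{6N}\,(4\|g\|/\sqrt K+\text{negligible})$. This proves (2).

**Proof of Memory Bound.** There are $O(\lambda)$ windows, and $K=O(k\epsilon^{-2}\lambda^2)$. Each window needs one sketch and a heap of $K+1$ entries.

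**Proof of Running Time.** The total length of the windows is at most $6N$, so Theorem 3.5 gives the running time.

To evaluate $\widehat y(\theta)$, note that by (4) only the $O(\lambda^2)$ grid points nearest to $\theta$ matter in each window. If $L_i\le\mathrm{poly}(\lambda)$, we sum $\widehat w_i$ directly. Otherwise, Poisson summation and the same decay bound show that a Riemann sum for $W_i$ with $\mathrm{poly}(\lambda)$ nodes gives each required value to within $2^{-C\lambda}L_i$. ∎

## 4. Conclusion

A deterministic sparse Fourier transform needs an assumption on the noise only if it skips most of the signal or measures it linearly. One that watches the signal pass can tolerate arbitrary noise, in little more memory than its output occupies. We have not optimized the factor $\mathrm{poly}(\lambda)$, and we do not know whether it can be removed at constant precision. Our output is a sum of windowed tones, and we do not claim an algorithm that returns exactly $k$ off-grid tones.

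# Appendix

**Roadmap.** Appendix A treats the filters. Appendix B analyzes BANDTREE and proves Theorem 3.5. Appendix C proves the two lemmas on $k$-tone signals. Appendix D covers continuous time and the lower bounds.

## A. The Filter Bank

*Proof of Lemma 2.3.* Let $B=b^j/D_{j-1}\in\{b,4b\}$ and $r=\ell/8$. Put $Q(\theta)=|\sin(4\pi B\theta)/\sin(\pi\theta)|$. We have $\int Q^2=4B$. Also $Q\le B$ for $|\theta|\ge1/(2B)$, and $Q\ge2B$ for $|\theta|\le1/(8B)$.

The probability density proportional to $Q^{2r}$ therefore gives the set $|\theta|\ge1/(2B)$ mass at most

$$\frac{4B\cdot B^{2r-2}}{(2B)^{2r}/(4B)}=\rho.$$

Let $G$ be its convolution with the indicator of $[-1/B,1/B]$. This is a trigonometric polynomial of degree at most $\ell B/2$ with values in $[0,1]$. It is at least $1-\rho$ for $|\theta|\le1/(2B)$, and at most $\rho$ for $|\theta|\ge3/(2B)$.

Take $G_I(\theta)=G(D_{j-1}(\theta-c_I))$. Its coefficients depend only on $B$ and on the index of $I$ modulo $B$. ∎

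*Proof of Lemma 2.4.* Subsampling gives the aliasing identity

$$\Phi_j[S_Ia](\theta)=\sum_{m=0}^{D_j/D_{j-1}-1}\big(\widehat h_I\,\Phi_{j-1}[a]\big)(\theta+m/D_j). \tag{5}$$

There are at most $b$ points in this sum, spaced $4b^{-j}$ apart. At most one lies in $I^++\mathbb Z/D_{j-1}$, and $|\widehat h_I|\le\rho$ at the others. This proves Part 3.

Let $S_I^0$ be obtained by setting $\widehat h_I$ to zero outside $I^++\mathbb Z/D_{j-1}$. By (5) and Cauchy–Schwarz, $\|S_I^0\|\le1$ and $\|S_I-S_I^0\|\le\sqrt b\,\rho$. Since (3) gives $(1+b\rho)^J\le2$, Part 1 follows.

A unit impulse at level $i$ has $|\Phi_i|=\sqrt{D_i}$. By (5), each stage multiplies the supremum of the transform by at most $1+b\rho$. Fourier inversion gives $|a(t)|\le\|\Phi_j[a]\|_\infty/\sqrt{D_j}$. The filter lengths sum to at most $2\ell b^j$, which completes Part 2.

For Part 4, let $A_I^0=S_{I_j}^0\cdots S_{I_1}^0$. This operator applies the product of the truncated filters and then subsamples. For $i\ge2$, the arc $I_{i-1}^+$ contains $I_i^+$ and is shorter than $1/D_{i-1}$. It thus meets $I_i^++\mathbb Z/D_{i-1}$ only in $I_i^+$. By induction, the product of the truncated filters vanishes outside $I^+$. Finally, by (3),

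$$\|A_I-A_I^0\|\le(1+\sqrt b\,\rho)^J-1\le2J\sqrt b\,\rho\le\delta/(4n).\qquad∎$$

## B. Analysis of BANDTREE

In Sections B.1–B.5 we assume $\|u\|\le\tau/\delta$ and put $\nu=\tau/n$. If the execution aborts, all statements refer to the samples computed up to that moment.

### B.1. Shape of the Tree

A band of level $i\ge1$ is opened by a marked band of level at least $i$, whose center is within $3b^{-i}$ of its own. The same mark opens all its ancestors. In particular, two bands on one path are never leaves at the same moment.

**Lemma B.1** (Grading). *Let $I,I'$ have levels $j$ and $j'\ge j+2$, and suppose that $I^+$ meets $I'^+$. Then $I$ is open as soon as $I'$ is live.*

*Proof.* Consider the mark that opened the parent of $I'$, and let $c$ be its center. Its level is at least $j'-1>j$, and

$$|c_I-c|\le\tfrac32b^{-j}+\tfrac32b^{-j'}+\tfrac72b^{-(j'-1)}\le3b^{-j}.$$

So this mark opens $I$ if it is not yet open. ∎

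**Lemma B.2** (Size). *At most $n$ bands ever become live.*

*Proof.* Let $U_i$ be the union of the arcs of radius $4b^{-i}$ around the centers of marked bands of level at least $i$. Every open band of level $i\ge1$ lies in $U_i$. Hence the number of open bands other than the root is at most $\Psi=\sum_{i\ge1}b^i|U_i|$.

Consider a new mark at level $j$. It increases the $j$-th term of $\Psi$ by at most $8$. If $j\ge2$, its center is within $\frac72b^{-(j-1)}$ of the earlier mark that opened its parent. That mark has level at least $j-1$. For each $i<j$, the measure $|U_i|$ therefore grows by at most $\frac72b^{-(j-1)}$. These terms add at most $4$ to $\Psi$.

There are at most $8KJ+1$ marks, so at most $1+108KJ$ bands are open. Each has $b$ children. ∎

### B.2. Precision and Resources

Let $d_I$ be the part of $a_I$ that is dropped. At the root, $a=u$ and $d=0$. If $P$ is the parent of $I$, then

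$$a_I=S_I(a_P-d_P)+r_I,$$

where $r_I$ is the rounding error.

We compute in floating point with $O(\lambda)$-bit mantissas, and replace numbers below $\tau2^{-C\lambda}/N$ by zero. Each output combines $O(\ell b)$ inputs. For large enough constants, induction on the level gives

$$\|r_I\|\le\nu/(2J),\qquad\|a_I\|\le2\|u\|+\nu\le3\tau/\delta.$$

Unrolling the recursion along the path $I_1\supset\dots\supset I_j=I$ gives

$$a_I=A_Iu-\sum_{i<j}S_{i\to j}\,d_{I_i}+r'_I,\qquad\|r'_I\|\le\nu. \tag{6}$$

*Proof of Lemma 3.2.* Relative to $\tau$, the exponents range over $O(\log N+\lambda)$ values. A sample therefore occupies $O(\lambda)$ bits. Each live band keeps the following data:

- its last $4\ell b+1$ forwarded samples or, at level $J$, all its $O(\ell b)$ samples;
- the $O(\log b)$ bits that determine its filter;
- a count up to $8\ell+1$, which tells whether its samples are settled;
- $O(b)$ pointers of $O(\log n)=O(\lambda)$ bits.

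A band does not store its frequency, which is determined by its position in the tree. By Lemma B.2, the tree takes $K\log N\cdot\mathrm{poly}(\lambda)$ bits. Only $O(K)$ counters are positive. They are stored exactly, with $O(\log N+\lambda)$ bits each, in a heap keyed by $C_I+\Delta$.

Level $j$ has at most $\min(b^j,n)$ live bands, each computing $O(\ell N/b^j)$ samples. This gives $O(\ell N\log n)$ samples in total, at amortized cost $\mathrm{poly}(\lambda)$ each.

A mark walks to the root and back, at cost $J\cdot\mathrm{poly}(\lambda)$. All marks together cost $K\log^2N\cdot\mathrm{poly}(\lambda)$. This is at most $N\cdot\mathrm{poly}(\lambda)$, even with one more factor of $\log N$, because either $K\le\sqrt N$ or $\log N=O(\lambda)$. ∎

### B.3. Dropped Samples

**Lemma B.3** (Loss along a path). *Suppose $\Delta\le\tau^2$. For every path $I_1\supset\dots\supset I_j$ and every time interval $E$ of length $|E|$,*

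$$\sum_{i<j}\sqrt{D_i}\sum_{s\in E}|d_{I_i}(s)|\le\tau\sqrt{2(|E|+D_j)}+\frac\alpha8\sqrt{D_j}.$$

*Proof.* A counter never exceeds $\tau^2/J$. The settled samples dropped by a band therefore have energy at most $\tau^2/J$ plus the decrements applied to its counter. Each decrement affects at most one band on the path. Their total energy along the path is thus at most $\tau^2+\Delta\le2\tau^2$.

Attach the interval $(s-D_i,s]$ to each settled sample dropped by $I_i$ at time $s$. This interval lies in $(t_{I_i},t_{I_{i+1}}]$, with $t_{I_{i+1}}=\infty$ if $I_i$ is never opened. All these intervals are therefore disjoint. Those with $s\in E$ have total length at most $|E|+D_j$. Cauchy–Schwarz gives the first term.

Each band drops at most $9\ell$ unsettled samples, each of modulus at most $\alpha$. They contribute at most

$$9\ell\alpha\sum_{i<j}\sqrt{D_i}\le18\ell\alpha\sqrt{D_j/b}\le\alpha\sqrt{D_j}/8.\qquad∎$$

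**Lemma B.4** (Transients are small). *While $\Delta\le\tau^2$, every computed sample satisfies $|a_I(t)-(A_Iu)(t)|\le\alpha/2+\nu$. For a settled sample, the sum in (6) vanishes.*

*Proof.* Apply Lemma 2.4(2) and Lemma B.3 with $E=[t-8\ell D_j,t]$. The sum in (6) has modulus at most $2\tau\sqrt{18\ell}+\alpha/4\le\alpha/2$.

Ancestors of $I$ drop samples only at times up to $t_I$. By Lemma 2.4(2), these do not reach a settled sample. ∎

*Proof of Lemma 3.3.* Fix $\theta$, and let $I_1\supset\dots\supset I_J$ be the bands containing it. All sequences are supported in $[0,N']$, where $N'=N+2\ell b^J$ and $N'+D_J\le3\ell N$. Hence $\|\Phi_j[a]\|_\infty\le\sqrt{3\ell N}\,\|a\|$ for each of them. Applying Lemma 2.4(3) at each level gives

$$|\widehat u(\theta)-V(\theta)|\le\sum_{i<J}|\Phi_i[d_{I_i}](\theta)|+J\sqrt{3\ell N}\Big(b\rho\cdot\frac{3\tau}\delta+\frac\nu{2J}\Big).$$

By Lemma B.3, the sum is at most $\tau\sqrt{6\ell N}+\alpha\sqrt N/16\le5\tau\sqrt{\ell N}$. By (3), the remaining term is at most $2\tau\sqrt{\ell N}$. ∎

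### B.4. A Bessel Inequality

Let $T_I$ be the set of times at which $I$, as a leaf, examines a settled sample. This includes a settled sample that causes $I$ to be marked. Fix these sets as they occur in the execution, and put $B_I=1_{T_I}A_I$.

**Lemma B.5** (Bounded overlap). *For every $v\in\ell_2(\mathbb Z)$, we have $\sum_I\|B_Iv\|^2\le21b\,\|v\|^2$.*

*Proof.* The operator $\sum_IB_I^*B_I$ has the same norm as the block matrix $(B_IB_{I'}^*)_{I,I'}$. By Schur's test, this norm is at most $\max_I\sum_{I'}\|B_IB_{I'}^*\|$. There are three kinds of pairs.

*Case 1: $I^+$ and $I'^+$ are disjoint.* Then $A_I^0(A_{I'}^0)^*=0$. Lemma 2.4(4) gives $\|B_IB_{I'}^*\|\le3\delta/(4n)$. By Lemma B.2, these pairs contribute at most $1$.

*Case 2: they meet, and the levels differ by at least two.* Say $I'$ is the deeper band. By Lemma B.1, every time in $T_I$ is at most $t_{I'}$. So $B_I$ depends only on input coordinates up to $t_{I'}$. The times in $T_{I'}$ are settled, so $B_{I'}$ depends only on later coordinates. Hence $B_IB_{I'}^*=0$.

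*Case 3: they meet, and the levels differ by at most one.* For a given $I$ there are at most $5b$ such bands $I'$. Each contributes at most $4$. ∎

### B.5. The Algorithm Does Not Abort

*Proof of Lemma 3.4.* Let $\Omega$ attain $\sigma=\mathrm{tail}_K(u)$, and let $v=u-P_\Omega u$. Call a band *loud* if $I^+$ meets $\Omega$, and *quiet* otherwise.

The arcs of $\Omega$ are shorter than every $I^+$. If $I$ is loud, then $I^+$ therefore contains one of their $2K$ endpoints. So each level has at most $6K$ loud bands. By Lemma B.1, the leaves whose $I^+$ contains a given point lie in two consecutive levels. At any moment there are thus at most $12K$ loud leaves.

For a quiet band, Lemma 2.4(4) gives $\|A_Iu-A_Iv\|\le\nu$. With (6) and Lemma B.4, this yields $\|1_{T_I}a_I\|\le\|B_Iv\|+2\nu$. Lemma B.5 now gives

$$Z:=\sum_{I\text{ quiet}}\|1_{T_I}a_I\|^2\le42b\sigma^2+8n\nu^2\le K\tau^2.$$

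*Decrements.* Each decrement acts on more than $13K$ leaves, at least $K$ of which are quiet. Quiet counters receive at most $Z$ in total. Hence $K\Delta\le Z$, and $\Delta\le\tau^2$.

*Marks.* There are three kinds.

- At most $6KJ$ loud bands are marked.
- A quiet band marked by a settled sample contributes more than $\tau^2/J$ to $Z$. There are at most $KJ$ of these.
- A quiet band marked by an unsettled sample has $\|P_{I^+}u\|\ge\alpha/2-2\nu\ge\tau$, by Lemmas B.4 and 2.4(4). Over the quiet bands of one level, $\sum_I\|P_{I^+}u\|^2\le3\sigma^2\le K\tau^2$. There are at most $KJ$ of these as well.

The total is at most $8KJ$, so neither condition in line 15 ever holds. ∎

### B.6. Unknown Noise Level

*Proof of Theorem 3.5.* Run BANDTREE with $K_1=\Gamma K$ and $\delta_1=\delta/\Gamma$, where $\Gamma=\lceil C\lambda^3\rceil$. The corresponding parameters satisfy $\ell b=O((\lambda+\log\Gamma)^3)$. For large $C$ we therefore have $\Gamma\ge80000\,\ell b$. If $N<\max(K_1,b^2)$, store the input and use the FFT instead.

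Maintain the norm $p$ of the input so far, including the current sample. For each integer power $\tau$ of two, start a copy of BANDTREE when $p$ first exceeds $\tau$, treating the earlier samples as zero. Delete the copy as soon as $p>\tau/\delta_1$.

Only $O(\lambda)$ copies exist at once, and only $O(\log N+\lambda)$ are ever started. The resource bounds follow from the proof of Lemma 3.2. The values $V(m/N)$ are enumerated by traversing the tree.

At the end, use the surviving copy with the smallest $\tau$, and set $\bar\tau=10\sqrt\ell\,\tau$. The omitted prefix has norm at most $\tau$, so it changes the transform by at most $\tau\sqrt N$. Lemma 3.3 thus gives $\|\widehat u-V\|_\infty\le\bar\tau\sqrt N$, with room for rounding when $V$ is evaluated. If no copy survives, return $V=0$ and $\bar\tau=\|u\|$.

It remains to bound $\bar\tau$ for $u\ne0$. Let $\sigma=\mathrm{tail}_K(u)$, and let $\tau^*$ be the least power of two with

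$$\tau^*\ge\max\big(\sigma\sqrt{200b/K_1},\ \delta_1\|u\|\big).$$

If $\tau^*<\|u\|$, this copy is started and never deleted. Its input has tail at most $\sigma+\tau^*\le\tau^*\sqrt{K_1/(50b)}$, so it survives by Lemma 3.4. If $\tau^*\ge\|u\|$, every copy that was started has $\tau<\tau^*$. In both cases,

$$\bar\tau\le10\sqrt\ell\,\tau^*\le\sigma/\sqrt K+\delta\|u\|.\qquad∎$$

## C. Signals Without a Frequency Gap

*Proof of Lemma 3.6.* Write $w=w_i$, $L=L_i$ and $r=\lceil\log(2/\kappa)\rceil$. If $L\le16r$, take $\Omega=\mathbb T$. Otherwise let $m=\lfloor2^{-|i|-2}N/r\rfloor\ge L/(16r)$.

Put $e_\theta=(e(\theta t))_{0\le t<m}$. Let $\Pi$ be the orthogonal projection onto the span of $e_{f_1},\dots,e_{f_k}$, and define

$$p(\theta)=\|\Pi e_\theta\|^2/m.$$

This is a trigonometric polynomial of degree less than $m$. It satisfies $0\le p\le1$, $p(f_j)=1$ and $\int p\le k/m$.

Let $\Omega_0=\{p>1/2\}$. Bernstein's inequality gives $|p'|\le2\pi m$, so $p\ge1/4$ within distance $1/(8\pi m)$ of $\Omega_0$. A $1/(4\pi m)$-separated subset of $\Omega_0$ thus has at most $16\pi k$ points. Hence $\Omega_0$ is covered by $O(k)$ arcs of length $1/m$.

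Enlarge these arcs by $\Lambda/L$ on each side, where $\Lambda=C\log^2(1/\kappa)$, and cover them by arcs of length $1/L$. This gives a set $\Omega$ of the required size.

Let $\psi$ have Fourier transform $p^r$. It is supported in $[-rm,rm]$, and $\psi*x^*=x^*$ on $\mathbb Z$. The support of $w$, enlarged by $rm$, lies in $[0,N)$. Therefore $wx^*=w\cdot(\psi*x_0)$, where $x_0=x^*1_{[0,N)}$.

Split $\psi*x_0=x_1+x_2$ with $x_1=P_{\Omega_0}(\psi*x_0)$. For either measure $\mu$, Parseval's identity gives

$$\|\widehat{wx_2}\|_{L^2(\mu)}=\|wx_2\|\le2^{-r}\|x^*\|\le\tfrac\kappa2\|x^*\|.$$

For the other part, Cauchy–Schwarz gives

$$|\widehat{wx_1}(\theta)|^2\le\|\widehat w\|_1\int_{\Omega_0}|\widehat w(\theta-\theta')|\,|\widehat x_0(\theta')|^2\,d\theta'.$$

If $\theta\notin\Omega$, then $|\theta-\theta'|\ge\Lambda/L$ in this integral. Integrating over $\theta\notin\Omega$ and using (4), we obtain at most $Ce^{-c\sqrt\Lambda}\|x^*\|^2\le\frac{\kappa^2}4\|x^*\|^2$ for either measure. The triangle inequality completes the proof. ∎

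*Proof of Lemma 3.7.* Let $a=k/(k+1)$ and $M=(k+1)^2$. Define the degree-$M$ polynomial

$$q(z)=(1-z)\,\frac{1-(az)^M}{1-az}.$$

It satisfies $q(0)=1$ and $q(1)=0$. On the unit circle, $|q|\le\frac2{1+a}(1+a^M)\le(1+1/k)^2$.

Put $m=kM\le4k^3$. For a step $h$, write

$$\prod_{j=1}^kq\big(z\,e(-f_jh)\big)=1+\sum_{i=1}^mp_i(h)z^i.$$

Parseval's identity gives $\sum_i|p_i(h)|^2\le e^4$. The product vanishes at each $z=e(f_jh)$, so

$$x^*(t)=-\sum_{i=1}^mp_i(h)\,x^*(t+ih). \tag{7}$$

The lemma is trivial if $N<2m$. Otherwise, by reversing time, assume $t\le(N-1)/2$. Apply Cauchy–Schwarz to (7) and sum over $1\le h\le\lfloor N/(2m)\rfloor$. This gives $\lfloor N/(2m)\rfloor\,|x^*(t)|^2\le e^4m\|x^*\|^2$. ∎

## D. Continuous Time and Lower Bounds

### D.1. Proof of Corollary 1.5

**Part 1.** Letting $N\to\infty$ in Lemma 3.7 gives $\sup_{[0,T]}|x^*|\le Ck^3\|x^*\|_T$.

Identity (7) holds for real $h$, and also for the derivative of $x^*$. The function $p_i$ is bounded by $e^2$ and has frequencies in $[-iF,iF]$. Bernstein's inequality therefore gives $|p_i'|\le2\pi e^2iF$.

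For $t\le T/2$, average the identity for the derivative against the triangular probability density $\phi$ on $[0,T/(2m)]$. Integrating by parts in $h$ gives

$$|(x^*)'(t)|\le\sum_{i=1}^m\frac1i\int|(\phi p_i)'(h)|\,|x^*(t+ih)|\,dh\le Ck^9(F+1/T)\,\|x^*\|_T.$$

The same bound holds for $t\ge T/2$ by symmetry. For $N\ge Ck^9(FT+1)/\delta$, the signal $x^*$ is thus within $\frac\delta2\|x^*\|_T$ of the step function formed by its averages. Apply (1) with precision $\delta/2$, and read $y$ as a step function.

**Part 2.** Observe $[0,T']$, where $T'=\lfloor\eta T\rfloor/\eta\ge T/2$, with $N=\lceil4FT'\rceil$. The grid frequencies $f$ become distinct multiples $\theta_f=fT'/N$ of $1/N$ in $[-\frac14,\frac14]$. Averaging multiplies $v_f$ by $a_f=\int_0^1e(\theta_fs)\,ds$, and $|a_f|\ge0.9$.

Run Algorithm 2 with $\epsilon=1/2$ and precision $\delta/\sqrt k$. Sweep through the grid, and let $z$ keep the $k$ largest of the numbers $v'_f=\widehat y(\theta_f)/(Na_f)$.

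By Parseval's identity and (2), the vector $v'-v$ is a sum of two vectors. One has $\ell_2$ norm $O(\|g\|_T)$, and the other has entries $O(\|g\|_T+\delta\|v\|_2)/\sqrt k$. Let $S$ be the union of the supports of $z$ and $v$. Since $z$ is a best $k$-term approximation of $v'_S$,

$$\|z-v\|_2\le2\|(v'-v)_S\|_2=O(\|g\|_T+\delta\|v\|_2).\qquad∎$$

### D.2. Proof of Proposition 1.6

**Part 1.** On input zero, the algorithm must return zero. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the common kernel of the functionals used in that run. It has rank at most $m$.

The $N$ grid tones form an orthogonal basis, so one of them, $x^*$, satisfies $\|\Pi x^*\|^2\le(m/N)\|x^*\|^2$. With $g=-\Pi x^*$, every answer is again zero, and so is the output. The guarantee then forces $1\le A\sqrt{m/N}+\frac12$.

**Part 2.** Let $K=\lfloor k/(25\epsilon^2)\rfloor$. For each $K$-element set $S\subseteq\mathbb Z_N$, let $x(t)$ be $\sum_{f\in S}e(ft/N)$, rounded to within $1/10$. Apply (2) with $x^*=0$ and $g=x$. For every $f$,

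$$|\widehat y(f/N)/N-1_S(f)|\le0.1+1.1\,\epsilon\sqrt{K/k}<1/2.$$

The final memory therefore determines $S$, and has at least $\log\binom NK\ge K\log(N/K)$ bits. ∎
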